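\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Oc}{O_{\rm c}}

\begin{document}
\title{Replica-symmetry breaking in a magnetic field: from the discrete schemes to the continuous one to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the continuous solution of the Sherrington-Kirkpatrick model is encoded in its first few discrete replica-symmetry-breaking solutions. We work at positive temperature and nonzero field, below the de Almeida-Thouless line. We prove that the maximal free energy with $K$ hierarchies, its order parameters and its stability parameters have complete asymptotic expansions in $\alpha/K^2$, where $\alpha$ measures the distance from the line. The estimates hold for all $K\ge1$, locally uniformly up to the line. Hence a universal linear combination of the first $n$ discrete free energies gives the Parisi free energy with an error of order $\alpha^{n+4}$, although each of them is wrong at order $\alpha^5$. On the line we find all coefficients of the free-energy expansion in closed form, and these show that the exponent $n+4$ is exact.
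\end{abstract}

\section{Introduction}

The spin-glass model of Sherrington and Kirkpatrick (SK) \cite{SK} is solved by a limit. Parisi constructed solutions with $K=1,2,\dots$ hierarchies of replica-symmetry breaking (RSB) and sent $K$ to infinity \cite{Parisi}. The limiting free energy is exact \cite{Guerra,Talagrand} and its order parameter is unique \cite{AC}. In a nonzero field, replica symmetry is broken precisely below the de Almeida-Thouless (AT) line \cite{AT,Toninelli,L1}. Lopatto has recently shown that the breaking is continuous throughout this region \cite{L2}.

Less is known about the solutions with finite $K$, although these are the ones determined by finitely many equations. In zero field, Jani\v s and Kl\'\i\v c computed their leading behaviour near the critical temperature and found a free-energy error of order $K^{-4}$ \cite{JK}. The same power was used to extrapolate numerical data at zero temperature \cite{SO} and to predict finite-size corrections \cite{ABMM}. The high-order series of Crisanti and Rizzo \cite{CR} concern the continuous solution.

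The closest work is that of Jani\v s, Kl\'\i\v c and Ringel \cite{JKR}, who solved the discrete equations in a field to leading order in the distance $\alpha$ from the AT line. They found equidistant levels and instabilities proportional to $\alpha^2/K^2$. They also observed that 1RSB and 2RSB already fix every leading parameter of the continuous solution. This raises a question that does not seem to have been asked. Do finitely many discrete solutions determine the continuous one to any prescribed order in $\alpha$, and by what rule?

Our aim is to answer this question. Raising $K$ alone does not help, because every discrete free energy $f_K$ differs from the Parisi free energy $f$ at order $\alpha^5$. We prove, however, that at positive temperature and nonzero field the dependence on $K$ is polynomial in $K^{-2}$ to every order in $\alpha$. It can therefore be eliminated. For instance,
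\[
f=\frac{16f_2-f_1}{15}+O(\alpha^6)=\frac{2187f_3-512f_2+5f_1}{1680}+O(\alpha^7),
\]
and each further hierarchy gains exactly one order. The same theorem gives a complete expansion in even powers of $1/K$ at any fixed point of this part of the spin-glass phase.

The reason is that the discrete stationarity equations are a reversible difference scheme for the continuous ones. Even error expansions for reversible schemes, and their proof from consistency and stability, are classical in numerical analysis \cite{Gragg,Stetter,HLW}. A geometric analogue is the Marvizi-Melrose expansion for extremal polygons inscribed in a convex curve \cite{MM}. Here the steps are themselves unknown, the equations are nonlocal, and the interval carrying them collapses on the AT line. We first state the results and derive the reversible form. We then construct the corrections to the continuous limit in general, and finally evaluate them on the line.

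\section{Discrete scheme}

\subsection{Free energy and order parameters}

Let $h>0$ be the field. We put $H=\beta h$, $\theta=(\beta,H)$, $\phi(y)=\ln\cosh y$ and $\Delta=\frac12\partial_y^2$, and we measure overlaps by $t=\beta^2q$. For a measurable $m:[0,\beta^2]\to[0,1]$ we solve
\begin{equation}\label{pde}
\begin{aligned}
\partial_tu&=-\Delta u-\tfrac12m(u_1^2-1),& u(\beta^2,\cdot)&=\phi,\\
\partial_tp&=\Delta p-m\,\partial_y(u_1p),& p(0,\cdot)&=\delta_H,
\end{aligned}
\end{equation}
where $u_k=\partial_y^ku$. Thus $p$ is the law of the diffusion $dX=mu_1\,dt+dW$ with $X_0=H$. The Parisi functional is
\[
\cP(m)=\ln2+u(0,H)+\frac12\int_0^{\beta^2}m(t)\,(1-t/\beta^2)\,dt .
\]
If $m(t)=\mu([0,t])$ for a probability measure $\mu$, the last term equals $\int(\beta^2-t)^2d\mu/(4\beta^2)$, and $u=\phi$ above the support of $\mu$.

Let $P$ be the minimum of $\cP$ over all $\mu$, and $P_K$ the minimum over measures with at most $K+1$ atoms. Then $f=-P/\beta$, and $f_K=-P_K/\beta$ is the maximum of the hierarchical free energy of \cite{JKR} over ordered parameters. By a $K$RSB solution we mean any measure attaining $P_K$. We write $t_i=\beta^2q_i$, $0\le i\le K$, for its atoms in increasing order, and $m_i$ for the value of $m$ on $[t_{i-1},t_i)$. Ref.~\cite{JKR} numbers the levels in the opposite direction, and its $\chi_1$ is $q_K-q_0$.

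A \emph{moment} is the expectation of a polynomial in $u_1,u_2,\dots$ evaluated at $(t,X_t)$. We use the following standard facts; see \cite{AC2,JT} and \cite[Lemmas 2.1 and 3.1]{L2}, whose proofs do not need monotonicity of $m$. One has $|u_1|\le1$ and $0<u_2\le1$, and every $u_k$ is bounded uniformly in $m$. Moments are Lipschitz in $t$ and in $m\in L^1$. The $t$-derivative of a moment has the form $e_0+me_1$ with moments $e_0,e_1$. For example, $(\E u_2)'=-m\E u_2^2$. We set
\[
G=\E u_1^2-t/\beta^2,\quad g=G'=\E u_2^2-\beta^{-2},\quad A=\E u_3^2,\quad B=2\E u_2^3 .
\]
Then $g'=A-mB$. Where $m$ is constant, $g''=R$ and $g'''=S$, with
\[
R=\E\,[u_4^2-12m\,u_2u_3^2+6m^2u_2^4]
\]
and with $S$ another polynomial in $m$ whose coefficients are moments. The stability parameters of \cite{JKR} are $\Lambda_i=-\beta^2g(t_i)$.

We need a quantitative form of the convexity of $\cP$. The proof uses the control representation of \cite{AC,JT}.

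\begin{lemma}\label{convex}
Let $m,\hat m$ take values in $[0,1]$, let $G$ belong to $m$, and put $D(t)=\int_t^{\beta^2}(\hat m-m)$. For some $\varepsilon>0$, locally uniform in $\theta$,
\[
\cP(\hat m)\ge\cP(m)+\frac12\int(\hat m-m)G\,dt+\varepsilon\int D^2dt .
\]
\end{lemma}
\begin{proof}
The martingale $M_t=u_1(t,X_t)$ obeys $dM=u_2\,dW$. Put $X=X_{\beta^2}$ and
\[
\xi=\int(\hat m-m)M\,dt=D(0)M_0+\int D\,dM .
\]
It\^o's formula for the solution belonging to $\hat m$, along $H+W_t+\int_0^t\hat mM$, gives
\[
\cP(\hat m)\ge\ln2+\E\phi(X+\xi)-\frac12\int\hat m\,(\E M_t^2+t/\beta^2)\,dt,
\]
with equality for $\hat m=m$. Since $\phi'(X)=M_{\beta^2}$, the terms linear in $\hat m-m$ add up to $\frac12\int(\hat m-m)G$. The remainder is at least $\frac12\E w\xi^2$, where $w=\phi''(|X|+\beta^2)$.

From $\E u_2\ge\E\phi''(X)$ we get $\|\xi\|_2^2\ge{\rm const}\int D^2$. The Burkholder inequality and $u_2\le1$ then give $\|\xi\|_4\le{\rm const}\,\|\xi\|_2$. The claim follows from $\E\xi^2\le(\E w\xi^2)^{1/2}\|w^{-1}\|_2^{1/2}\|\xi\|_4$.
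\end{proof}
Exchanging $m$ and $\hat m$ shows in particular that $\delta\cP=\frac12\int G\,\delta m\,dt$.

\subsection{Dependence on the number of hierarchies}

Let $r_1(t)=e^{t\Delta}(\phi'^2)(H)$ and $r_2(t)=e^{t\Delta}(\phi''^2)(H)$. The replica-symmetric solution is the unique root $t_*$ of $t=\beta^2r_1(t)$ \cite[Proposition 1.3.8]{Tbook}, and
\[
\alpha=\beta^2r_2(t_*)-1 .
\]
Brackets $\langle\cdot\rangle$ denote the Gaussian average over $y$ with mean $H$ and variance $t_*$. On the AT line $\alpha=0$ we have $\beta^{-2}-r_1'=2\langle\phi'^2\phi''\rangle>0$. Near the line, at fixed $H$,
\begin{equation}\label{trans}
\beta^2\frac{\partial\alpha}{\partial\beta^2}=\lambda+\alpha,\qquad \lambda=1+\frac{t_*r_2'}{\beta^{-2}-r_1'} .
\end{equation}
The line is crossed transversally, because on it a Gaussian integration by parts gives
\[
\lambda\,\langle\phi'^2\phi''\rangle=\langle\phi'\phi''(\phi'-y\phi'')\rangle+H\langle\phi'\phi''^2\rangle>0 .
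\]

We fix a compact subset $\Theta$ of $\{0<\beta<\infty,\ H>0,\ \alpha\ge0\}$. Constants may depend on $\Theta$ and on the order of an expansion, but never on $K$, on the level $i$ or on $\theta\in\Theta$.

\begin{theorem}\label{main}
For $\theta\in\Theta$ with $\alpha>0$ there are numbers $b_j$ and smooth functions $q^{(j)},m^{(j)},\Lambda^{(j)}$ on $[0,1]$, independent of $K$, with the following property. For every $n\ge2$, every $K\ge1$ and every $K$RSB solution, with $z=\alpha/K^2$,
\begin{align}
f-f_K&=\alpha^3\Big[\sum_{j=2}^{n-1}b_jz^j+O(z^n)\Big],\label{ef}\\
q_i&=q^{(0)}(\tfrac iK)+\alpha\Big[\sum_{j=1}^{n-1}q^{(j)}(\tfrac iK)z^j+O(z^n)\Big],\label{eq}\\
m_i&=m^{(0)}(\tfrac{2i-1}{2K})+\alpha\Big[\sum_{j=1}^{n-1}m^{(j)}(\tfrac{2i-1}{2K})z^j+O(z^n)\Big],\label{em}\\
\Lambda_i&=-\alpha\Big[\sum_{j=1}^{n-1}\Lambda^{(j)}(\tfrac iK)z^j+O(z^n)\Big].\label{eL}
\end{align}
Each coefficient, and each of its derivatives on $[0,1]$, is bounded uniformly in $\theta$. Both $b_2$ and $\Lambda^{(1)}$ exceed a positive constant. The curve $(q^{(0)},m^{(0)})$ is the continuous part of the Parisi solution.
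\end{theorem}

Thus, up to $O(\alpha^{n+4})$, $f_K$ is a polynomial in $K^{-2}$ of degree at most $n$, with no linear term. The next result shows that this degree is attained for every $n\ge2$.

\begin{theorem}\label{line}
At a point of the AT line with $h>0$, evaluate $A,B,R$ with $u=\phi$, with the average $\langle\cdot\rangle$ and with $m=A/B$. Then $0<m<1$ and
\[
\gamma=\frac{R}{12\beta^2(1-m)^2A^2}>0 .
\]
Write $\alpha\sum_{j\ge0}x_jz^j$ for the expansion of $\chi_1=q_K-q_0$ given by \eqref{eq}. As $\theta$ tends to this point with $\alpha>0$,
\begin{align}
x_j&\to\frac{(-\gamma)^j}{\beta^4(1-m)A}\,\frac1{j+1}\binom{2j}{j},&&j\ge0,\label{xj}\\
b_j&\to\frac{(-\gamma)^j}{\beta^7(1-m)AB}\,\frac1{(j+2)(j+3)}\binom{2j-1}{j-2},&&j\ge2.\label{bj}
\end{align}
\end{theorem}
The case $j=0$ of \eqref{xj} is the formula for $\chi_1$ found in \cite{JKR}. Together the two theorems answer our question.

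\begin{corollary}
For $1\le k\le n$ let
\[
w_k=\frac{24\,(-1)^{n-k}}{n\,(2n+2)!}\binom{2n}{n-k}k^{2n+2}.
\]
For $\theta\in\Theta$ with $\alpha>0$ and all $K\ge1$,
\begin{equation}\label{rule}
f=\sum_{k=1}^nw_kf_{kK}+O\big(\alpha^{n+4}K^{-2n-2}\big).
\end{equation}
For fixed $K$, as $\theta$ tends to a point of the AT line with $h>0$, the error is of exact order $\alpha^{n+4}$. No other constant weights give a higher order.
\end{corollary}
\begin{proof}
We have $\sum_{|k|\le n}(-1)^{n-k}\binom{2n}{n-k}e^{ks}=(2\sinh\frac s2)^{2n}=s^{2n}+\frac n{12}s^{2n+2}+\cdots$. Hence $\sum w_k=1$ and $\sum w_kk^{-2j}=0$ for $2\le j\le n$, and \eqref{ef} gives \eqref{rule}.

Any competing weights must sum to one, since $f\ne0$. The Vandermonde determinant shows that $\sum w_kk^{-2j}$ cannot vanish for all $2\le j\le n+1$. By \eqref{bj}, the first $j$ for which it does not vanish gives an error of exact order $\alpha^{j+3}$.
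\end{proof}

\subsection{Reversible form of the stationarity equations}

Let $\alpha>0$. A $K$RSB solution has exactly $K+1$ atoms. Otherwise mass could be moved to any new point, and Lemma~\ref{convex} would make it the Parisi measure, whose support is infinite \cite{L2}. No atom lies at $0$ or $\beta^2$, since $G(0)>0>G(\beta^2)$. Variation of $t_i$ and $m_i$ now gives
\[
G(t_i)=0,\qquad\int_{t_{i-1}}^{t_i}G\,dt=0 .
\]
Hence $g$ is orthogonal to the affine functions on each step.

On a step of length $d=d_i$ we write $t=t_{i-1}+sd$ and define two symmetric averages,
\[
\bar F=6\int_0^1s(1-s)F\,ds,\qquad\tilde F=30\int_0^1s^2(1-s)^2F\,ds .
\]
We integrate $g'$ against $s(1-s)$, and $g''$ against $s^2(1-s)$ and $s(1-s)^2$. Integration by parts yields
\begin{equation}\label{step}
m_i=\bar A/\bar B,\qquad12g(t_i)=d^2R^+,\qquad12g(t_{i-1})=d^2R^-,
\end{equation}
where $R^\pm=\bar R\pm d\tilde S/10$.

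Suppose that $R^\pm>0$; Lemma~\ref{conv} verifies this where we need it. Put
\[
a=t_0,\qquad\ell=t_K-t_0,\qquad d_i=\ell\tau_i/K,\qquad12g(t_0)=e^c\ell^2/K^2 .
\]
We regard $\tau_i$ and $m_i$ as step functions on the $K$ equal cells of $0\le x\le1$. By \eqref{step}, $\ln g$ changes across a step by $d\,\Xi$, where $\Xi=d^{-1}\ln(R^+/R^-)$. Averaging $\ln g$ over the two ends of each step, we find that $Z=(a,\ell,c,\tau,m)$ solves
\begin{subequations}\label{sys}
\begin{gather}
m-\bar A/\bar B=0,\label{s1}\\
2\ln\tau+\tfrac12\ln(R^+R^-)-c-\overline{\textstyle\int_0^x\ell\tau\,\Xi\,dx'}=0,\qquad\textstyle\int_0^1\tau\,dx-1=0,\label{s2}\\
G|_{x=0}=0,\qquad g|_{x=0}-e^c\ell^2/(12K^2)=0.\label{s3}
\end{gather}
\end{subequations}
The point of this form is that $R^+R^-$ and $\Xi$ are smooth \emph{even} functions of $d$.

We write the system as $\Phi_K(Z)=0$ and extend $\Phi_K$ to general elements of $\mathcal B=\mathbb R^3\times L^\infty[0,1]^2$ with $a>0$, $\ell\ge0$, $\tau>0$ and $0<m<1$. It is convenient to adjoin to $u,p$ the variables $\omega(t)=\int_t^{t_K}(1-m)$ and $\nu(t)=\int_t^{t_K}m\omega$. The state $Y=(u,p,\omega,\nu)$ obeys
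\begin{gather}
\partial_xY=\ell\tau\,(V_0+mV_1)(Y),\label{state}\\
V_0=(-\Delta u,\ \Delta p,\ -1,\ 0),\qquad V_1=\big(\tfrac12(1-u_1^2),\ -\partial_y(u_1p),\ 1,\ -\omega\big).\nonumber
\end{gather}
At $x=1$ we impose $(u,\omega,\nu)=(\phi,0,0)$. At $x=0$, $p$ is Gaussian with mean $H$ and variance $a$. This is \eqref{pde} in the time $t(x)=a+\ell\int_0^x\tau$, with $m=0$ before $t(0)$ and $m=1$ after $t(1)$.

In \eqref{sys}, $m$ and $d=\ell\tau/K$ are now taken pointwise, and the cell averages act only on the moments and on the indefinite integral. We define $\Phi_\infty$ by omitting the averages and putting $1/K=0$, so that $R^\pm=R$ and $\Xi=S/(5R)$.

We measure $u-\phi$ by the supremum norms of its $y$-derivatives, and $p$ by the Schwartz seminorms. Differences of solutions of \eqref{state}, and their derivatives in $Z$, obey a triangular system. Its field components have the form
\begin{equation}\label{lin}
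\pm\partial_xv=\ell\tau\,(\Delta v+k_1\partial_yv+k_0v)+{\rm source},
\end{equation}
with smooth bounded coefficients, and are solved in the parabolic direction. The maximum principle and Gronwall's inequality, applied to successive weighted $y$-derivatives, bound each seminorm of $v$ by seminorms of the data and of the source integrated over $x$. No lower bound on $\ell$ is needed.

Consequently the moments are smooth in $(\theta,Z)$ up to $\ell=0$. They and their $Z$-derivatives are uniformly Lipschitz in $x$. Near any point at which $R>0$, we thus have $\Phi_K\to\Phi_\infty$ uniformly, and the derivatives converge in operator norm.

\section{Continuous limit and its corrections}

\subsection{The Parisi solution}

We use three known results for $h>0$.
\begin{enumerate}
\item[(I)] The Parisi measure is $\delta_{t_*}$ if $\alpha\le0$ \cite{L1}, and is not a point mass if $\alpha>0$ \cite{Toninelli}.
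\item[(II)] For $\alpha>0$ its support is an interval $[t_-,t_+]\subset(0,\beta^2)$, on which $G=0$. It consists of a smooth positive density on this closed interval and an atom at each end. The upper atom has mass above $3/8$ \cite[Theorem 1.1 and Lemma 2.2]{L2}.
\item[(III)] Let $m$ be nondecreasing and $0<t<\beta^2$. Let $m_0\in[0,1]$ satisfy $m\le m_0$ before $t$ and $m\ge m_0$ after $t$. If $G-tg\le0$ and $A=m_0B$ at $t$, then $R>0$ at $t$, with $m_0$ inserted for $m$ \cite[Theorem 2.3]{L2}.
\end{enumerate}
We put $t_\pm=t_*$ when $\alpha=0$, and $L=t_+-t_-$.

\begin{lemma}\label{parisi}
For $\theta\in\Theta$, the Parisi solution satisfies $G=g=0$, $0<m_*:=A/B\le5/8$ and $R>0$ on $[t_-,t_+]$, where $R$ is evaluated with $m_*$. The function $G$ has no other zeros.
\end{lemma}
\begin{proof}
For $\alpha>0$, differentiation of $G=0$ gives $g=0$ and $m=A/B$, and (II) bounds this ratio. For $\alpha=0$ we have $G=g=0$ by definition, and $A>0$. The upper bound passes to the line by \eqref{trans}, since the unique minimiser is weakly continuous in $\theta$. Now (III) gives $R>0$.

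On $(0,t_-)$ we have $g'=A>0$, so $G>0$ on $[0,t_-)$. Above $t_+$ we use the gap argument of \cite{L2}. If $G$ has a zero there, the largest one, $t'$, has $g(t')\le0$ because $G(\beta^2)<0$. The function $N=G-tg=-t^2(G/t)'$ is then nonnegative at $t_+$ and $t'$, and $\int_{t_+}^{t'}N\,t^{-2}dt=0$. It therefore has a nonpositive interior minimum. There $g'=0$ and $R\le0$, contrary to (III).
\end{proof}

The Parisi solution defines a zero $Z^{(0)}(\theta)$ of $\Phi_\infty$. We take $a=t_-$, $\ell=L$ and $m=m_*(t(x))$. Equation \eqref{s2} becomes
\begin{equation}\label{mesh}
\tau=e^{c/2}\psi(t(x)),\qquad\psi(t)=R^{-1/2}\exp\int_{t_-}^t\frac{S}{10R}\,dt' .
\end{equation}
Together with $dt/dx=L\tau$ and $\int\tau=1$, this determines $c$ and $\tau$ uniquely.

\subsection{Convergence and nondegeneracy}

A single small parameter covers both large $K$ and small $\alpha$, namely
\[
\zeta=L/K^2 .
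\]
We write $Z_K$ for the data of a $K$RSB solution.

\begin{lemma}\label{conv}
The map $\theta\mapsto Z^{(0)}$ is continuous from $\Theta$ to $\mathcal B$. As $\zeta\to0$ with $\alpha>0$, eventually $R^\pm>0$, and $\|Z_K-Z^{(0)}\|\to0$ uniformly.
\end{lemma}
\begin{proof}
Consider minimisers along $\theta_n\to\theta$ and $K_n\le\infty$, where $K_n\to\infty$ or $\alpha(\theta)=0$. Every weak limit minimises $\cP$ and hence is the Parisi measure at $\theta$. The moments therefore converge uniformly.

The supports lie in the zero sets of $G$. By Lemma~\ref{parisi} and weak convergence, they converge to $[t_-,t_+]$ in the Hausdorff metric. Thus $a$ and $\ell$ converge and $\max d_i\to0$. Equation \eqref{step} gives $m-m_*\to0$ and $R^\pm-R\to0$ uniformly, with the limiting functions extended continuously. Hence \eqref{s2} holds, and gives $\tau=e^{c/2}[\psi(t(x))+o(1)]$. The normalisation bounds $c$. By the Arzel\`a-Ascoli theorem and uniqueness in \eqref{mesh}, all the data converge to $Z^{(0)}(\theta)$.

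Taking $K_n=\infty$ proves continuity, and in particular that of $L$. Every sequence with $\zeta\to0$ then has a subsequence of the kind just considered.
\end{proof}

Near the line we can expand about $a=t_*$, $\ell=0$. At $x=0$ we have $u=\phi+\omega\Delta\phi+O(\ell^2)$, where $\omega=\ell\int\tau(1-m)\,dx$. Up to $O((a-t_*)^2+\ell^2)$ this gives
\begin{equation}\label{first}
\begin{aligned}
G|_{x=0}&=(r_1'-\beta^{-2})(a+\omega-t_*)-\alpha\omega/\beta^2,\\
g|_{x=0}&=\alpha/\beta^2+r_2'\,(a+\omega-t_*)-A\omega .
\end{aligned}
\end{equation}
Both expressions vanish at $Z^{(0)}$. Hence, with the replica-symmetric values of $A$ and $m=A/B$,
\begin{equation}\label{La}
t_-=t_*+O(L),\qquad\alpha=\beta^2(1-m)AL+O(L^2).
\end{equation}
By compactness, $L/\alpha=\zeta/z$ is bounded above and below on $\Theta\cap\{\alpha>0\}$.

\begin{lemma}\label{stab}
The inverse of $D\Phi_\infty(Z^{(0)})$ exists and is bounded uniformly on $\Theta$. For $\zeta$ small, and for $Z,Z'$ in a small fixed ball about $Z^{(0)}$ with $\ell,\ell'\ge0$,
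\begin{equation}\label{stabeq}
\|Z-Z'\|\le{\rm const}\,\|\Phi_K(Z)-\Phi_K(Z')\| .
\end{equation}
\end{lemma}
\begin{proof}
If $\alpha=0$, then $D\Phi_K(Z^{(0)})$ is triangular and invertible for every $K\le\infty$. Indeed, by \eqref{first} the linearisation of \eqref{s3} determines $\delta a$ and $\delta\ell$. Then \eqref{s1} determines $\delta m$, and \eqref{s2} determines $\delta\tau$ and $\delta c$.

Let $\alpha>0$. Linearised moments and indefinite integrals are Lipschitz in $x$, so they are compact operators. Modulo compact operators, $D\Phi_\infty$ is the invertible map $(\delta m,\delta\tau)\mapsto(\delta m,\,2\delta\tau/\tau+\delta m\,\partial_mR/R)$. By the Fredholm alternative it suffices to prove injectivity.

Let $\delta Z$ lie in the kernel. Let $m_s(t)$ and $G_s(t)$ belong to $Z^{(0)}+s\,\delta Z$, which solves $\Phi_\infty=O(s^2)$. By \eqref{s1} and \eqref{s3}, $G_s$ and $G_s'$ are $O(s^2)$ between $t(0)$ and $t(1)$. Since $G_s''$ is bounded, both $G_s$ and $G_0$ are $O(s^2)$ wherever $m_s\ne m_0$. Also $\|m_s-m_0\|_1=O(s)$. Lemma~\ref{convex}, applied in both directions, gives
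\[
2\varepsilon\int D^2dt\le\tfrac12\int(m_s-m_0)(G_s-G_0)\,dt=O(s^3),
\]
where $D(t)=\int_t^{\beta^2}(m_s-m_0)$.

Let $\delta t(x)$ be the variation of $t(x)$, and put $\dot m=\delta m-m_*'\,\delta t$. This function is continuous by \eqref{s1}. For $t_-<t<t_+$,
\[
D(t)/s\to\int_t^{t_+}\dot m\,dt'-(1-m_*(t_+))\,\delta t(1).
\]
For $t<t_-$ the integral starts at $t_-$, and there is a further term $-m_*(t_-)\,\delta t(0)$. These limits must vanish. Hence $\dot m=0$ and $\delta t(0)=\delta t(1)=0$, so that $\delta a=\delta\ell=0$.

The moments at fixed $t$ are now unchanged to first order, so \eqref{s2} reduces to the linearisation of \eqref{mesh} with $\psi$ fixed. This reads $\partial_x(\delta t/\partial_xt)=\delta c/2$. The boundary values force $\delta c=0$ and $\delta t=0$. Thus $\delta Z=0$, and continuity in $\theta$ bounds the inverse uniformly.

Suppose \eqref{stabeq} failed along a sequence with $\zeta\to0$ and shrinking balls. Pass to a subsequence on which $\theta$ converges, and either $K\to\infty$, or $K$ is constant and $\alpha\to0$. The mean of $D\Phi_K$ over the segment from $Z$ to $Z'$ then converges in norm to one of the invertible operators above. This is a contradiction.
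\end{proof}

\subsection{Corrections to all orders}

From now on $\alpha>0$. We use the variables
\[
\sigma=Lx\in[0,L],\qquad\eta=L/K,\qquad\kappa=\ell\tau/L,
\]
so that $d_i=\eta\kappa_i$ and $\eta^2=L\zeta$. Primes on functions of $\sigma$ denote $\sigma$-derivatives. Both $K$ and $1/L$ are $O(1/\zeta)$, so such factors do not affect estimates valid to every order in $\zeta$.

We call a formal power series in $\zeta$ \emph{regular} if each coefficient is bounded uniformly in $\theta$, together with each of its $\sigma$-derivatives. It \emph{represents} a quantity if, for every $n$, its first $n$ terms reproduce that quantity up to $O(\zeta^n)$ as $\zeta\to0$. Quantities at the nodes are compared at $\sigma=i\eta$, and quantities on the cells at $\sigma=(i-\frac12)\eta$. We write $\Oc(L^k)$ for a series each of whose coefficients is $O(L^k)$. Note that $\eta^2$ is only $\Oc(L)$.

The function $Z^{(0)}$ is regular. Indeed, each moment has $\sigma$-derivative $\kappa(e_0+me_1)$. Bounds on $k$ derivatives of $\tau$ and $m$ thus give bounds on $k+1$ derivatives of all moments. Equations \eqref{s1} and \eqref{s2} transfer these bounds to $m$ and $\tau$.

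\begin{lemma}\label{cons}
Let $Z=\sum_{j\ge0}\zeta^jZ^{(j)}$ and the corresponding series $\ell/L$ be regular. Suppose that $Z$ represents step data $\hat Z$, and put $V=\kappa(V_0+mV_1)$. Then the states of $\hat Z$ at the nodes are represented by a regular solution of
\begin{equation}\label{mod}
Y'=F(Y),\qquad F=V-\eta^2\Big(\frac{V''}{24}+\frac{\kappa^2m'}{12}[V_0,V_1]\Big)+\eta^4F_2+\eta^6F_3+\cdots,
\end{equation}
where $[V_0,V_1]=DV_1\cdot V_0-DV_0\cdot V_1$. Moreover, $\Phi_K(\hat Z)$ is represented by
\begin{equation}\label{formal}
\Phi_\infty(Z)+L\zeta\,\mathcal E(Z).
\end{equation}
Here $\mathcal E(Z)$ is regular, and its coefficient of $\zeta^j$ involves only $Z^{(0)},\dots,Z^{(j)}$.
\end{lemma}
\begin{proof}
The fields $V_0$ and $V_1$ act as derivations on polynomials in the state and its $y$-derivatives. Their exponentials below are formal Taylor series. By the Magnus expansion \cite{HLW}, the time-ordered exponential of $F$ from $\sigma-\eta/2$ to $\sigma+\eta/2$ has logarithm
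\[
\eta F+\eta^3\big(F''/24+[F,F']/12\big)+\cdots .
\]
This series is odd in $\eta$, because changing the sign of $\eta$ inverts the exponential. Equating it to $\eta V(\sigma)$ determines $F$ recursively as a series in $\eta^2$. Each $F_k$ is a finite combination of $V_0,V_1$ and their iterated commutators, with coefficients polynomial in $\kappa,m$ and their derivatives.

Put $\eta^2=L\zeta$ and solve \eqref{mod} order by order, with the boundary conditions of \eqref{state}. Each new coefficient solves a system of type \eqref{lin} whose source is built from earlier coefficients. Hence $Y$ is regular. For the same reason it differs from the formal solution of $Y'=V(Y)$ by $L\zeta$ times a regular series. By construction, to all orders,
\begin{equation}\label{mid}
e^{\eta V(\sigma)/2}\,Y(\sigma-\eta/2)=e^{-\eta V(\sigma)/2}\,Y(\sigma+\eta/2).
\end{equation}

To compare $Y$ with the exact state, truncate it at a high order. Continue it from each node over the adjacent half-cells by the truncated exponentials belonging to $\hat Z$. The resulting function satisfies \eqref{state} and the boundary conditions up to $O(\zeta^n)$. By \eqref{mid}, its $K$ jumps at the midpoints are also $O(\zeta^n)$. The estimate for \eqref{lin}, applied first to $u$ and then to $p$, shows that it differs from the exact state by $O(K\zeta^n)=O(\zeta^{n-1})$. The same holds for $\omega$ and $\nu$. Since $n$ is arbitrary, the first claim follows.

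The state at a midpoint is given by the half-sum of the two sides of \eqref{mid}, which is even in $\eta$. Symmetric averages over a cell add only even powers of $\eta$ to the midpoint values. The functions $R^+R^-$ and $\Xi$ are even in $d=\eta\kappa$. Sums over cells have Euler-Maclaurin expansions
\begin{equation}\label{EM}
\eta\sum_{l=1}^iv\big((l-\tfrac12)\eta\big)\sim\int_0^{i\eta}v\,d\sigma+\sum_{k\ge1}c_k\eta^{2k}\big[\partial_\sigma^{2k-1}v\big]_0^{i\eta},
\end{equation}
with universal constants $c_k$. The brackets are $\Oc(L)$, which compensates the factor $1/L$ in $\int\tau\,dx$. The averaged indefinite integral in \eqref{s2} is the half-sum of its two nodal values, and so is also even. Finally, $\ell^2/K^2=L\zeta(\ell/L)^2$. This covers every term of \eqref{sys} and proves \eqref{formal}.
\end{proof}

We now choose $Z$ so that \eqref{formal} vanishes. We claim that this can be done with a regular series satisfying
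\begin{equation}\label{Zj}
\|Z^{(j)}\|=O(L),\qquad j\ge1 .
\end{equation}
At order $\zeta^j$ the equation is $D\Phi_\infty(Z^{(0)})Z^{(j)}=\rho_j$. The right-hand side consists of terms multilinear in $Z^{(1)},\dots,Z^{(j-1)}$ and of $L$ times a known coefficient of $\mathcal E$. By induction it is regular and $O(L)$, so Lemma~\ref{stab} gives \eqref{Zj}. In particular $\ell^{(j)}/L$ is bounded. The $\sigma$-derivatives of $Z^{(j)}$ are bounded by the linearisation of the argument used for $Z^{(0)}$. This closes the induction.

Truncate $Z$ after $n$ terms and sample it at the midpoints of the cells. By Lemma~\ref{cons}, the resulting step data satisfy $\Phi_K(\hat Z)=O(\zeta^n)$. Both $\hat Z$ and $Z_K$ approach $Z^{(0)}$ as $\zeta\to0$. Hence \eqref{stabeq} gives $\|Z_K-\hat Z\|=O(\zeta^n)$. Thus $Z$ represents every $K$RSB solution, and Lemma~\ref{cons} applies to that solution.

Equations \eqref{eq}--\eqref{eL} now follow from \eqref{EM}, \eqref{Zj} and the exact relations
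\[
t_i=a+\eta\sum_{l\le i}\kappa_l,\qquad\Lambda_i=-\frac{\beta^2\ell^2}{12K^2}\exp\Big(c+\eta\sum_{l\le i}\kappa_l\Xi_l\Big).
\]
The second also shows that $\Lambda^{(1)}$ is uniformly positive. The remainders acquire their factor $\alpha$ when we expand one order further, because $\zeta\le L$. If $\zeta$ is bounded away from zero, then so are $z$ and $\alpha$, and the estimates hold because all quantities are bounded.

\subsection{Free energy and behaviour near the de Almeida-Thouless line}

The measure $\mu$ of a $K$RSB solution has mean $\bar t=a+\omega|_{\sigma=0}$ and variance $v=2\nu|_{\sigma=0}$. Therefore
\begin{equation}\label{PK}
P_K=\ln2+u(0,H)+\frac{(\beta^2-\bar t)^2+v}{4\beta^2},\qquad u(0,\cdot)=e^{a\Delta}u|_{\sigma=0},
\end{equation}
is represented by a regular series with constant term $P$. To obtain \eqref{ef} we must show that the other coefficients are $O(L^3)$, and for this we may assume that $L$ is small. A series representing a number is unique, as one sees by letting $K\to\infty$. Exact identities between such numbers therefore pass to their series.

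Consider the defects
\[
D_0=u-\phi,\qquad D_1=D_0-\omega\Delta\phi,\qquad D_2=D_1-\tfrac12\omega^2\Delta^2\phi+\tfrac12\nu\phi''^2,
\]
which vanish at $\sigma=L$. Let $\mathcal L=\Delta+\phi'\partial_y$. Using $\phi''+\phi'^2=1$ and $\mathcal L\Delta\phi=-\frac12\phi''^2$, we find for $k=1,2$
\[
V_0D_k=-\Delta D_{k-1},\qquad(V_0+V_1)D_k=-\mathcal LD_{k-1}-\tfrac12(\partial_yD_0)^2 .
\]
Integration of \eqref{mod} first shows that $D_0$ and $\omega$ are $\Oc(L)$, and then that $D_1$ and $\nu$ are $\Oc(L^2)$. Consequently $V_0D_2$ and $V_1D_2$ are $\Oc(L^2)$, while $[V_0,V_1]D_2=\Oc(L)$. The form of the $\eta^2$ term in \eqref{mod} now gives $D_2'=\Oc(L^2)$, so $D_2=\Oc(L^3)$. Since $a=t_*+\Oc(L)$, we obtain, with all $y$-derivatives,
\begin{equation}\label{u0}
u(0,\cdot)=e^{\bar t\Delta}\phi-\tfrac14v\,e^{t_*\Delta}(\phi''^2)+\Oc(L^3).
\end{equation}

Integrating $(\E u_2)'=-m(\E u_1^2)'$ by parts and using $G(t_i)=0$ gives $u_2(0,H)=1-\bar t/\beta^2$. With \eqref{u0} this reads
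\[
r_1(\bar t)-\bar t/\beta^2=-\tfrac12v\,r_2'(t_*)+\Oc(L^3).
\]
It follows that $\bar t=t_*+\Oc(L^2)$ and, with $\lambda$ from \eqref{trans},
\begin{equation}\label{t2}
\int t^2d\mu=\bar t^{\,2}+v=t_*^2+\lambda v+\Oc(L^3).
\end{equation}
Inserting \eqref{u0} into \eqref{PK} gives $P_K=\cP(\delta_{\bar t})-\alpha v/(4\beta^2)+\Oc(L^3)$. The function $t\mapsto\cP(\delta_t)$ is stationary at $t_*$. Hence $P_K=\cP(\delta_{t_*})+\Oc(L^3)$, as required. Expanding three orders further gives the remainder in \eqref{ef}.

It remains to treat the first two coefficients at an arbitrary $\theta$. Let $m^K$ and $m^\infty$ be the discrete and the Parisi distribution functions. By \eqref{s1} and \eqref{eL}, the discrete solution has $g'=O(K^{-1})$ and $g=O(K^{-2})$ on $[t_0,t_K]$. Its $G$ is therefore $O(K^{-3})$ there and, by \eqref{eq}, wherever $m^K\ne m^\infty$. Lemma~\ref{convex} gives
\[
0\le P_K-P\le\tfrac12\int(m^K-m^\infty)G\,dt=O(K^{-3}),
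\]
so there is no term in $K^{-2}$.

Now apply Lemma~\ref{convex} with $m=m^\infty$ and $\hat m=m^K$. The linear term is nonnegative by minimality. On $[t_-,t_+]$, away from the atoms, $D''=m_*'=R/B$ is uniformly positive. An interval of length $d$ between atoms therefore contributes at least ${\rm const}\,d^5$ to $\int D^2$. There are at most $K+2$ such intervals, so $P_K-P\ge{\rm const}\,L^5(K+2)^{-4}$. This bounds $b_2$ from below and completes the proof of Theorem~\ref{main}.

We turn to Theorem~\ref{line}. Its positivity assertions are contained in Lemma~\ref{parisi}. In the constants below, $A,B,R$ and $m=A/B$ take their replica-symmetric values, which differ from the running ones by $\Oc(L)$. We have $\tau=1+\Oc(L)$ and $e^c=R+\Oc(L)$. Also $\omega|_{\sigma=0}=(1-m)\ell+\Oc(L^2)$. Since $D_1$ and $\bar t-t_*$ are $\Oc(L^2)$, the computation leading to \eqref{first} gives
\[
g|_{\sigma=0}=\alpha/\beta^2-(1-m)A\ell+\Oc(L^2).
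\]
We insert this into \eqref{s3} and use \eqref{La}. With $s=R/[12(1-m)A]$, the result is
\begin{equation}\label{cat}
1-\ell/L=s\zeta\,(\ell/L)^2+\Oc(L).
\end{equation}
Hence $\ell/L=\mathcal C(-s\zeta)+\Oc(L)$, where $\mathcal C(w)=1+w\,\mathcal C(w)^2$ generates the Catalan numbers. Since $\chi_1=\ell/\beta^2$ and $sL/\alpha\to\gamma$, this proves \eqref{xj}.

The last component of \eqref{mod} is
\[
\nu'=-\kappa m\omega-\eta^2\kappa^2m'/12+\Oc(L^2).
\]
Here $\kappa=\ell/L+\Oc(L)$ and $\omega=(1-m)\kappa(L-\sigma)+\Oc(L^2)$. Differentiating \eqref{s1} in its form \eqref{formal} gives $m'=\kappa R/B+\Oc(L)$. Integration and \eqref{cat} yield, up to $\Oc(L^3)$,
\begin{equation}\label{var}
v=m(1-m)\ell^2+\frac{R\,\ell^3}{6BK^2}=m(1-m)\big[L^2-(L-\ell)^2\big].
\end{equation}

At fixed $H$, the minima $P_K$ and $P$ are Lipschitz in $\beta^2$ and agree on the line. By \eqref{PK} and minimality, each has derivative $\frac14-\int t^2d\mu/(4\beta^4)$ almost everywhere. Equations \eqref{t2}, \eqref{cat} and \eqref{var} therefore give
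\[
\frac{\partial(P_K-P)}{\partial\beta^2}=\frac{\lambda\,m(1-m)}{4\beta^4}\,L^2(s\zeta)^2\,\mathcal C(-s\zeta)^4+\Oc(L^3).
\]
The remainders are uniform, so we may integrate from the line and compare the coefficients of $K^{-2j}$. By Lagrange inversion, the coefficient of $w^{j-2}$ in $\mathcal C(w)^4$ is $\frac4{j+2}\binom{2j-1}{j-2}$. By \eqref{trans}, $\lambda\,d\beta^2=\beta^2(1+O(\alpha))\,d\alpha$. Hence
\[
\beta b_j=\frac{m(1-m)}{\beta^2}\Big(\frac L\alpha\Big)^2\Big(-\frac{sL}\alpha\Big)^j\frac1{(j+2)(j+3)}\binom{2j-1}{j-2}+O(\alpha).
\]
With \eqref{La} and $m=A/B$, this is \eqref{bj}. Theorem~\ref{line} is proved.

\section{Conclusions}

We determined how the optimal discrete RSB solutions of the SK model depend on the number of hierarchies, at positive temperature and nonzero field below the AT line. Their stationarity equations form a reversible scheme, and its corrections are organised by the single parameter $\alpha/K^2$. One expansion thus covers both the approach to the line at fixed $K$ and the limit $K\to\infty$ inside the phase.

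The observation of \cite{JKR}, that two hierarchies fix the leading behaviour of the continuous solution, extends to every order. The first $n$ discrete free energies, combined with weights independent of temperature and field, give the Parisi free energy through order $\alpha^{n+3}$. The closed form \eqref{bj} shows that no such combination goes further.

The expansions are asymptotic, and we make no claim about their convergence. The proofs do not extend to zero temperature or to zero field. In zero field the lower atom of the Parisi measure disappears, and the leading instability computed in \cite{JK} is proportional to $(2K+1)^{-2}$. An analogous expansion there would need at least a shift of $K$.

\end{document}
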